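# Factorizing Mutation Distributions Can Pin the (1+1)–EA to a Coordinate Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorizing mutation distributions with finite fourth moments are commonly held to converge on the high-dimensional sphere as fast as the normal distribution. The argument for this requires that no coordinate of the parent dominates. It is asked here whether the algorithm itself preserves this property. The setting is the (1+1)–EA with step size $\gamma\|\theta\|/n$, and the mutation components are normal scale mixtures with finite fourth moment. Rates refer to infinitely long runs, with the dimension $n$ sent to infinity afterwards. At the usual optimal $\gamma$ the classical rate is proved for kurtosis below 12, and its $1/n$ correction ranks the distributions. For certain mixtures of large kurtosis, however, runs from every starting point spend nearly all their time close to coordinate axes, and the rate is an arbitrarily small fraction of the classical one. For small $\gamma$ the axes also attract runs with Laplace or logistic mutations, and with every other non-normal mixture that has an exponential moment. Power-law tails yield the classical rate for every $\gamma$.

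## 1 Introduction

The local behavior of an evolutionary algorithm (EA) is traditionally judged by minimizing $f(\mathbf x)=\|\mathbf x\|^2$ on $\mathbb R^n$. The (1+1)–EA at position $\theta$ draws the offspring
$$\theta+\frac{\gamma\|\theta\|}{n}\,\boldsymbol\xi$$
and keeps it if it is better than $\theta$. Here $\gamma>0$ is a constant, and $\boldsymbol\xi$ has independent, identically distributed components with zero mean and unit variance. For normal components the normalized progress tends to
$$h(\gamma)=2\gamma\,\varphi(\gamma/2)-\gamma^2\,\Phi(-\gamma/2),$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The maximum $h^*\approx0.4049$ is attained at $\gamma^*\approx1.224$ [1].

Rudolph [2] concluded from the central limit theorem that the same limit holds for all factorizing distributions with finite fourth moments. His finer approximation increases with $a=\mathsf V[\xi^2]$, which is the kurtosis minus one. He warned that this ranking might be an artifact, and he left the true ranking open. Recent experiments with the 1/5 success rule agree with his conclusion [3].

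With steps of this size, the fluctuation of the objective function is governed by $\sum_i u_i\xi_i$, where $\mathbf u=\theta/\|\theta\|$. This sum is nearly normal when all $u_i$ are small, but it need not be so near a coordinate axis. One might dismiss the axes as rare starting points that are soon forgotten. But $\mathbf u$ is produced by the algorithm, and so one has to ask: *from which directions does the EA choose to approach the optimum?*

This question does not arise in the rigorous analyses for isotropic mutations [4, 5, 6], where all directions are equivalent. The known slowdown under factorizing Cauchy mutations [7] concerns infinite variance. Here the question is studied for normal scale mixtures with finite fourth moment, a class containing all four distributions compared in [2]. The results concern the long-run rate for fixed $\gamma$ and large $n$.

- If $a<11$, the rate at $\gamma^*$ tends to $h^*$. Its $1/n$ term reverses the tentative ranking of [2] (Proposition 6).
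- If the density has power-law tails, the rate tends to $h(\gamma)$ for every $\gamma$ (Proposition 7).
- If a non-normal mixture has an exponential moment and $\gamma$ is small, the EA clings to the axes and the rate stays below $h(\gamma)$ (Proposition 9).
- For a family of two-component mixtures with large $a$ this happens at $\gamma^*$ as well. The rate is then of order $a^{-1/2}$, which is the worst possible order, and no other constant $\gamma$ restores the classical rate (Lemma 10 and Proposition 11).

Some of the tools are borrowed. Deriving a convergence rate from a normalized Markov chain is an established method [8], and the exponential drift estimates follow Hajek [9]. Lemma 4 is a form of the comparison principle for normal mixtures found by Averkamp and Houdré [10] and by Eskenazis, Nayar and Tkocz [11].

## 2 Asymptotical Results

The following class of distributions is assumed throughout.

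**Definition 1.** A random variable $\xi$ is called a *normal mixture* if $\xi=\sigma N$, where $N\sim N(0,1)$ and $\sigma>0$ are independent, $\mathsf E[\sigma^2]=1$ and $\mathsf E[\sigma^4]<\infty$. Then $a=\mathsf V[\xi^2]=3\mathsf E[\sigma^4]-1\ge2$. □

The standardized normal, logistic, Laplace and Student ($d\ge5$) distributions are of this type [12].

Let $\xi_i=\sigma_iN_i$ be independent copies of $\xi$, and set $\eta=\gamma/n$ and $b=\gamma/2$. For a unit vector $\mathbf u$ put
$$M=\max_i|u_i|,\qquad T=\mathbf u\cdot\boldsymbol\xi,\qquad S^2=\sum_iu_i^2\sigma_i^2,\qquad\rho=\|\boldsymbol\xi\|^2/n .$$
Given the $\sigma_i$, the variable $T$ is normal with variance $S^2$. Moreover, $\mathsf E[T^4]=3+(a-2)\sum_i u_i^4\le a+1$.

A mutation succeeds on the event $A=\{T+b\rho<0\}$. The normalized progress and the next direction are
$$Y=2\gamma(-T-b\rho)_+\le2\gamma|T|,\qquad \mathbf u^+=\frac{\mathbf u+\eta\,\boldsymbol\xi\,1_A}{\sqrt{1-Y/n}}. \tag{1}$$
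Further, let $B=\{T+b<0\}$, $\psi(t)=\mathsf E[(N-t)_+]=\varphi(t)-t\Phi(-t)$ and $g(s)=\varphi(b/s)/s\le1/b$. Note that $h(\gamma)=2\gamma\psi(b)$. Three functions of $\mathbf u$ describe a single step:
$$r_n=\mathsf E[-n\ln(1-Y/n)],\qquad J=\mathsf E[(T-b)_+]=\mathsf E[S\psi(b/S)]\le\tfrac12,\qquad D_i=\mathsf E[\sigma_i^2g(S)].$$
The letters $c,C$ denote positive constants that do not depend on $n$ or $\mathbf u$. All error terms are uniform in $\mathbf u$.

**Lemma 2.**

(i) $r_n=\mathsf E[Y]+\mathsf E[Y^2]/(2n)+O(n^{-2})$ and $\mathsf E[Y]=2\gamma J+O(n^{-1/2})$.

(ii) $\mathsf P(A\triangle B)=o(n^{-1/3})$, and for all $\mathbf v\in\mathbb R^n$,
$$\mathsf E[\mathbf v\cdot\boldsymbol\xi\,1_A]=-\sum_iv_iu_iD_i+o(n^{-1/4})\,\|\mathbf v\|.$$

(iii) As $M\to0$, one has $S\to1$ in $L^2$, $J\to\psi(b)$, and $J-D_i\to-b\,\Phi(-b)$ uniformly in $i$.

*Proof:* The density of $T$ is symmetric and decreases on $(0,\infty)$. By the bound on $\mathsf E[T^4]$ it is at most $C|x|^{-5}$.

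(i) For $s\le1/2$ the event $1-Y/n\le s^2$ forces $|1+\eta T|\le s$, so it has probability at most $Csn^{-4}$. Hence the outcomes with $Y/n\ge3/4$ contribute $O(n^{-3})$ to $r_n$. Taylor's formula and $\mathsf E[Y^3]\le C$ give the first claim. The second follows from $\mathsf V[\rho]=a/n$.

(ii) One has
$$\mathsf P(A\triangle B)\le\mathsf P(|\rho-1|>t)+\mathsf P(|T+b|\le bt).$$
Take $t=\delta n^{-1/3}$. The variables $n(\rho-1)^2$ are uniformly integrable, since they converge in distribution and their means equal the mean of the limit. Thus the first term is $o(n^{-1/3})$. The second is at most $C\delta n^{-1/3}$, and $\delta>0$ is arbitrary.

By Hölder's inequality, replacing $A$ by $B$ in the expectation costs at most $C\|\mathbf v\|\,\mathsf P(A\triangle B)^{3/4}$. Conditioning on the $\sigma_j$ gives $\mathsf E[\xi_i1_B]=-u_iD_i$.

(iii) Note that $\mathsf V[S^2]\le M^2\,\mathsf V[\sigma^2]$. The function $s\psi(b/s)$ is Lipschitz, which settles $J$. Since $g$ is bounded and continuous, the Cauchy–Schwarz inequality yields $D_i\to\varphi(b)$. □

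By (1) the directions form a Markov chain. Its stationary distribution determines the speed of a run.

**Lemma 3.** The chain of directions has a unique stationary distribution $\pi_n$. For every $\theta_0\ne\mathbf 0$, almost surely,
$$R_n(\gamma):=\lim_{k\to\infty}-\frac nk\ln\frac{f(\theta_k)}{f(\theta_0)}=\pi_n(r_n)=2\gamma\,\pi_n(J)+O(n^{-1/2}). \tag{2}$$
Suppose that a set $\mathcal C$ is reached from everywhere in expected time at most $m$. Suppose also that from each point of $\mathcal C$ a set $\mathcal D$ is reached within $k$ steps with probability at most $\delta$. Then
$$\pi_n(\mathcal D)\le m/k+\delta. \tag{3}$$

*Proof:* On the open unit ball the density of $\mathbf u+\eta\boldsymbol\xi$ has a positive lower bound independent of $\mathbf u$, and every offspring in this ball is accepted. Thus Doeblin's condition holds. Consequently $\pi_n$ exists and is unique, and every run can be coupled with a stationary run in finite time. The ergodic theorem and Lemma 2(i) give (2). For (3), observe a stationary run at time $k$ and distinguish whether it has visited $\mathcal C$ by then. □

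The next lemma serves to compare the selection pressure on two coordinates.

**Lemma 4.** Let $\mathbf u$ be a vector of any length with $|u_i|\ge|u_j|>0$. Let $\tilde S$ arise from $S$ by interchanging $\sigma_i$ and $\sigma_j$. For $m=1,2$,
$$\mathsf E[(\sigma_j^2-\sigma_i^2)S^{-m}]=\tfrac12\,\mathsf E[(\sigma_j^2-\sigma_i^2)(S^{-m}-\tilde S^{-m})]\ge0.$$

*Proof:* The identity holds by exchangeability. The sign follows from $\tilde S^2-S^2=(u_i^2-u_j^2)(\sigma_j^2-\sigma_i^2)$. □

The cases in which the position stays spread over many coordinates are treated first. Concentration will be measured by $V_p=\sum_i|u_i|^p$.

**Lemma 5.** For fixed even $p\ge8$,
$$\mathsf E[V_p(\mathbf u^+)]-V_p\le p\eta\sum_iu_i^p(J-D_i)+o(\eta)V_p+O(n^{-p/8}). \tag{4}$$
Moreover,
$$\mathsf E[V_4(\mathbf u^+)]-V_4=4\eta\sum_iu_i^4(J-D_i)+6\eta^2\,\mathsf E\Big[1_A\sum_iu_i^2\xi_i^2\Big]+o(\eta)V_4. \tag{5}$$

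*Proof:* Put $\mathbf z=\eta\boldsymbol\xi$, $y=Y/n\in[0,1]$ and $\ell=1_A\sum_iu_i^{p-1}z_i$. Then $\mathsf E[y]=2\eta J+o(\eta)$ and $\mathsf E[y^2]=O(\eta^2)$.

Only four moments of $\xi$ are available, but selection compensates for this. Let
$$G=-2\sum_iu_iz_i\,1\{|z_i|\le4|u_i|\}.$$
For the omitted indices $2u_iz_i\ge-z_i^2/2$. On $A$ one has $-y=\sum_i(2u_iz_i+z_i^2)$, and therefore
$$y+\|\mathbf z\|^2/2\le G\quad\text{on }A. \tag{6}$$
Rosenthal's inequality [13] states that
$$\mathsf E\Big|\sum X_i\Big|^m\le C_m\Big[\Big(\sum\mathsf E[X_i^2]\Big)^{m/2}+\sum\mathsf E|X_i|^m\Big]$$
for independent centered $X_i$ and $m\ge2$. With $m=p/2\ge4$ it gives $\mathsf E|G|^{p/2}\le C(\eta^{p/2}+\eta^4V_{p-4})$.

Since $V_p(\mathbf u^+)\le1$, Taylor's formula yields
$$V_p(\mathbf u^+)\le(V_p+p\ell+Q)(1+py/2+Cy^2)+1\{y>1/2\},$$
where $Q=C\,1_A\sum_i(u_i^{p-2}z_i^2+z_i^p)$. By (6),
$$\mathsf E[Q]+\mathsf P(y>1/2)\le C(\eta^2V_{p-2}+\mathsf E|G|^{p/2}).$$
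Also $\mathsf E[|\ell|y]\le C\eta^2V_{p-1}$, and Lemma 2(ii) gives
$$\mathsf E[\ell]=-\eta\sum_iu_i^pD_i+o(\eta n^{-1/4})V_{p-1}.$$
Splitting the coordinates at $|u_i|=n^{-1/8}$ shows that $V_{p-j}\le n^{j/8}V_p+n^{-(p-j-2)/8}$ for $j=1,2,4$. This proves (4).

For $p=4$ use $V_4\ge1/n$ and $\|(u_i^3)_i\|\le V_4^{3/4}\le n^{1/4}V_4$. They give
$$\mathsf E[\ell]=-\eta\sum_iu_i^4D_i+o(\eta)V_4,\qquad \mathsf E[|\ell|y]=o(\eta)V_4.$$
The variables $\sum_i|u_iz_i^3|$, $\sum_iz_i^4$, $y\sum_iu_i^2z_i^2$ and $1\{y>1/2\}$ all have mean $O(n^{-5/2})=o(\eta)V_4$. Expanding $(1-y)^{-2}\sum_i(u_i+z_i1_A)^4$ now proves (5). □

By Lemma 2(iii) there is $\varepsilon_0>0$ such that
$$J-D_i\le-c\quad\text{for all }i,\text{ whenever }M\le\varepsilon_0. \tag{7}$$
Spread-out positions are therefore always locally stable. For moderate kurtosis they are globally stable.

**Proposition 6.** Suppose that $2\gamma\varphi(b)>h^*\sqrt{(a+1)/3}$. Then
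$$R_n(\gamma)=h(\gamma)+\frac1n\Big[2\gamma^2\,\mathsf E[(N-b)_+^2]-\frac{a-2}{4}\,\gamma\,\varphi(b)\,(1-b^2)\Big]+o(1/n). \tag{8}$$
At $\gamma=\gamma^*$ the hypothesis is equivalent to $a<11$.

*Proof:* The last claim holds because $h'(\gamma^*)=0$ implies $h^*=\gamma^*\varphi(\gamma^*/2)$.

*Step 1: the largest coordinates shrink.* For every direction,
$$2\gamma J=\mathsf E[S^2h(\gamma/S)]\le h^*.$$
Fix $i$ with $u_i\ne0$, and replace $u_i$ by $M$. This gives a vector $\hat{\mathbf u}$ with $\|\hat{\mathbf u}\|\ge1$ and $\hat S^2\le M^2S^2/u_i^2$. By Lemma 4,
$$\|\hat{\mathbf u}\|^2\,\mathsf E[\sigma_i^2/\hat S^2]\le\sum_j\hat u_j^2\,\mathsf E[\sigma_j^2/\hat S^2]=1.$$
Hence $\mathsf E[\sigma_i^2/S^2]\le M^2/u_i^2$. Also $\mathsf E[\sigma_i^2S^2]\le\mathsf E[\sigma^4]=(a+1)/3$. Two applications of Jensen's inequality, under the probability measure with density $\sigma_i^2$, give
$$D_i\ge\exp\mathsf E[\sigma_i^2\ln g(S)]\ge\varphi(bM/|u_i|)\sqrt{3/(a+1)}.$$
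By the hypothesis there is $\delta>0$ such that $J-D_i\le-c$ whenever $|u_i|\ge(1-\delta)M$.

If $M\ge\varepsilon_0$, the remaining coordinates contribute at most $(1-\delta)^{p-2}\varepsilon_0^{-2}V_p$ to $V_p$, and they satisfy $J-D_i\le1/2$. Together with (7) this shows, for large $p$ and all $\mathbf u$, that $\sum_iu_i^p(J-D_i)\le-cV_p/2$. Integrating (4) against $\pi_n$ yields $\pi_n(V_p)=O(n^{1-p/8})$. Taking $p\ge24$, one obtains
$$\pi_n(M>\varepsilon)=O(n^{-2})\quad\text{for every }\varepsilon>0. \tag{9}$$

*Step 2: the stationary mean of $V_4$.* As $M\to0$, one has $\sum_iu_i^2\xi_i^2\to1$ in $L^2$ and $\mathsf P(A)\to\Phi(-b)$. Integrate (5), using (9) and Lemma 2(iii). The result is $4\eta b\,\Phi(-b)\,\pi_n(V_4)\sim6\eta^2\Phi(-b)$, that is,
$$\pi_n(V_4)\sim3/n. \tag{10}$$

*Step 3: the progress at small $M$.* Let $\chi=\prod_j\chi_j$ be the characteristic function of $T+b(\rho-1)$. With $\alpha=tu_j$ and $\beta=tb/n$, symmetry gives $\chi_j(t)=\mathsf E[\cos(\alpha\xi)\,e^{\mathrm i\beta(\xi^2-1)}]$. Expanding both factors,
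$$\chi_j(t)-e^{-\alpha^2/2}=\frac{a-2}{24}\alpha^4-\frac{\mathrm ia}2\alpha^2\beta-\frac a2\beta^2+o(\alpha^4+\beta^2)$$
as $\alpha,\beta\to0$. For all $\alpha,\beta$ the left side is $O(\alpha^4+\beta^2)$. Thus, for fixed $t$ and $M\to0$,
$$\chi(t)-e^{-t^2/2}=e^{-t^2/2}\Big[\frac{a-2}{24}t^4V_4-\frac{\mathrm iabt^3+ab^2t^2}{2n}\Big]+o(V_4). \tag{11}$$

In order to integrate (11), condition on $\sigma$ to obtain
$$|\chi_j(t)|\le\mathsf E\Big[(1+4\beta^2\sigma^4)^{-1/4}\exp\Big(-\frac{\alpha^2\sigma^2}{2(1+4\beta^2\sigma^4)}\Big)\Big]\le e^{-c\min(\alpha^2,1)}.$$
The last bound uses the second factor if $|\beta|\le1$ and the first factor otherwise. For $|t|\le1/M$, telescoping the product bounds the modulus of the left side of (11) by $C(t^2+t^4)e^{-ct^2}V_4$. For $|t|\ge1/M$ this modulus is at most $2e^{-c/M^2}=o(V_4)$.

Now $Y=\gamma(|X|-X)$ with $X=T+b\rho$, and $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$. Therefore
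$$\mathsf E[Y]-h(\gamma)=-\frac{2\gamma}\pi\int_0^\infty\mathrm{Re}\big[e^{\mathrm itb}(\chi(t)-e^{-t^2/2})\big]\frac{dt}{t^2}.$$
The integrals of $\cos bt$, $t\sin bt$ and $t^2\cos bt$ against $e^{-t^2/2}dt/\pi$ on $(0,\infty)$ are $\varphi(b)$, $b\varphi(b)$ and $(1-b^2)\varphi(b)$. Hence the two terms of (11) with factor $1/n$ cancel, and dominated convergence gives
$$\mathsf E[Y]=h(\gamma)-\frac{a-2}{12}\,\gamma\varphi(b)(1-b^2)\,V_4+o(V_4).$$
Finally, $\mathsf E[Y^2]\to4\gamma^2\mathsf E[(N-b)_+^2]$ as $M\to0$. Combining this with Lemma 2(i), (9) and (10) proves (8). □

At $\gamma^*$ the bracket in (8) is approximately $0.5065-0.0633\,(a-2)$, so that the rate *decreases* with $a$. The increase found in [2] comes from the term $ab^2t^2$ in (11). It is cancelled exactly by the skewness term $\mathrm iabt^3$, which a normal approximation omits.

Heavy tails provide a second route to the classical rate, because a single mutation can then remove all large coordinates at once.

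**Proposition 7.** Suppose that, for some $\nu>0$, the density of $\xi$ is at least $c|x|^{-\nu}$ for large $|x|$. Then $R_n(\gamma)\to h(\gamma)$ for every $\gamma>0$.

*Proof:* Fix $\varepsilon\le\varepsilon_0$ and an integer $K\ge36/\varepsilon^2$. Suppose that $M>\varepsilon/2$. Let $I$ index the $K$ largest $|u_i|$, and put $m=\sum_{i\in I}u_i^2>\varepsilon^2/4$. Consider the event
$$u_i+\eta\xi_i\in\Big[\sqrt{\tfrac m{4K}},\sqrt{\tfrac m{2K}}\Big]\ \text{ for all }i\in I,\qquad\sum_{i\notin I}\xi_i^2\le2n .$$
Its probability is at least $\frac12(cn^{1-\nu})^K\ge n^{-\nu K}$ for large $n$. On this event the squared norm of the offspring lies between $1/4-o(1)$ and $1-m/2+o(1)$, and its coordinates are at most $K^{-1/2}+o(1)$ in modulus. So the offspring is accepted, and $M(\mathbf u^+)\le\varepsilon/2$. Thus $\mathcal C=\{M\le\varepsilon/2\}$ is reached in expected time at most $n^{\nu K}$.

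On $\mathcal C$ one has $V_p\le(\varepsilon/2)^{p-2}$. While $M\le\varepsilon$, the drift of $V_p$ is at most $Cn^{-p/8}$ by (4) and (7). By optional stopping, a run from $\mathcal C$ reaches $\{M>\varepsilon\}$ within $k$ steps with probability at most
$$2^{2-p}\varepsilon^{-2}+Ck\,\varepsilon^{-p}n^{-p/8}. \tag{12}$$
Apply (3) with $k=\lceil n^{\nu K+1}\rceil$. For all large even $p$ it gives $\limsup_n\pi_n(M>\varepsilon)\le2^{2-p}\varepsilon^{-2}$. Hence $\pi_n(M>\varepsilon)\to0$, and the claim follows from (2) and Lemma 2(iii). □

The remaining results show that the axes can win. After permuting and reflecting coordinates, assume that $u_1=M=:x$, and define
$$W=\big(\xi_1-x(T+b)\big)1_B,\qquad W_n=(|u_1^+|-x)/\eta .$$
Then $-|\xi_1|\le W\le|\xi_1|+|T|$ and $\mathsf E[W]=x(J-D_1)$. From (1), Lemma 2(ii) and $x\ge n^{-1/2}$ one obtains
$$\frac{M(\mathbf u^+)-M}{\eta}\ge W_n\ge-|\xi_1|,\qquad W_n-W\to0\ \text{ in probability, uniformly in }\mathbf u. \tag{13}$$
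The following criterion compares the time needed to reach an axis with the time needed to leave it.

**Lemma 8.** Let $0<x_1<x_2<1$, let $\mu>0$, and let $\kappa:[0,1]\to(0,\infty)$ be continuous. Assume that $\mathsf E[e^{4s\xi}]<\infty$ for $s=\max(\mu,\max\kappa)$. Suppose that, for some $c>0$ and all $n$ and $\mathbf u$,

(a) $\mathsf E[e^{\kappa(x)W}]\ge1+c$ if $x\le x_2$;

(b) $\mathsf E[e^{-\mu W}]\le1-c$ if $x_1\le x\le x_2$;

(c) $\int_0^1\kappa<\mu(x_2-x_1)$.

Then $\pi_n(M<x_1)\to0$ exponentially fast in $n$.

*Proof:* Jensen's inequality gives
$$\mathsf E[e^{rT}]=\prod_i\mathsf E[e^{r^2u_i^2\sigma^2/2}]\le\mathsf E[e^{r\xi}].$$
Therefore $e^{\kappa(x)W}$ is bounded in $L^2$.

Let $\Psi(x)=\int_0^x\kappa$ and $F=e^{\Psi(M)/\eta}$, so that $1\le F\le e^{\Psi(1)/\eta}$. By (13), the ratio $F(\mathbf u^+)/F(\mathbf u)$ is bounded below by a positive variable whose difference from $e^{\kappa(x)W}$ tends to zero in probability. Truncating both at a large constant and using (a), one finds $\mathsf E[F(\mathbf u^+)]\ge F+c/2$ for $x\le x_2$ and large $n$. Hence $\{M>x_2\}$ is reached in expected time at most $2e^{\Psi(1)/\eta}/c$.

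Next let $\bar F=e^{-\mu(M-x_1)/\eta}$ and $\Delta=\mu(x_2-x_1)$. By (13),
$$\bar F(\mathbf u^+)/\bar F(\mathbf u)\le e^{-\mu W_n}\le e^{\mu|\xi_1|}.$$
For large $n$, dominated convergence and (b) show that $\bar F$ has negative drift on $\{x_1\le M\le x_2\}$. On $\{M>x_2\}$ one has $\mathsf E[\bar F(\mathbf u^+)]\le Ce^{-\Delta/\eta}$. Since $\bar F>1$ on $\{M<x_1\}$, a run from $\{M>x_2\}$ reaches that set within $k$ steps with probability at most $(1+Ck)e^{-\Delta/\eta}$.

The claim now follows from (c) and (3), with $k=\lceil e^{(\Psi(1)+\Delta)/(2\eta)}\rceil$. □

Conditions (a) and (b) will be checked by means of the elementary inequalities
$$1+t+\tfrac13\min(t^2,1)\le e^t\le1+t+\tfrac12t^2e^{t_+}. \tag{14}$$

**Proposition 9.** Let $\xi$ be a non-normal mixture with $\mathsf E[e^{r\xi}]<\infty$ for some $r>0$. For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for all $\gamma<\gamma_0$, the probability $\pi_n(M<1-\varepsilon)$ tends to zero exponentially fast in $n$, and
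$$\limsup_{n\to\infty}\big|R_n(\gamma)/\gamma-\mathsf E|\xi|\big|\le\varepsilon .$$

*Proof:* Fix $1/\sqrt2<x_1<x_2<1$. Markov's inequality, applied to $\sum_iu_i^21\{\sigma_i<s\}$, gives $\mathsf P(S^2<s^2/2)\le2\,\mathsf P(\sigma<s)$. Thus $\mathsf P(|T|\le b)\to0$ as $\gamma\to0$, uniformly in $n$ and $\mathbf u$. Since fourth moments are bounded, $W$ converges uniformly in $L^2$ to
$$W_0=(\xi_1-xT)\,1\{T<0\}.$$
By symmetry $\mathsf E[W_0^2]=(1-x^2)/2$. By Lemma 4,
$$\mathsf E[W_0]=x\varphi(0)\sum_{j\ge2}u_j^2\,\mathsf E\Big[\frac{\sigma_j^2-\sigma_1^2}S\Big]=\frac{x\varphi(0)}2\sum_{j\ge2}u_j^2(x^2-u_j^2)\,\mathsf E\Big[\frac{(\sigma_j^2-\sigma_1^2)^2}{S\tilde S(S+\tilde S)}\Big]\ge0.$$
The last expectations are bounded away from zero, because $\sigma$ is not constant and $\mathsf E[S^2]=\mathsf E[\tilde S^2]=1$. For $x\in[x_1,x_2]$ one has $x^2-u_j^2\ge2x_1^2-1$, and so $\mathsf E[W_0]\ge c_1>0$ there.

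For small $\mu$, inequality (14) gives $\mathsf E[e^{-\mu W}]\le1-\mu\mathsf E[W]+C\mu^2$, with $C$ independent of $\gamma$. Fix $\mu\le r/4$ so small that (b) holds whenever $\mathsf E[W]\ge c_1/2$. Since $\min(t^2,1)\ge t^2-t^4$, one also has
$$\mathsf E[e^{\kappa W}]\ge1+\kappa\mathsf E[W]+\kappa^2\mathsf E[W^2]/3-C\kappa^4.$$
Fix a positive constant $\kappa<\mu(x_2-x_1)$ with $C\kappa^2<(1-x_2^2)/12$. Then (a), (b) and (c) hold for all sufficiently small $\gamma$, and Lemma 8 applies.

On $\{M\ge x_1\}$,
$$\big|2J-\mathsf E|\xi|\big|\le b+\mathsf E|T-\xi_1|\le b+\sqrt{2(1-x_1)}.$$
It remains to choose $x_1$ close to 1 and to use (2). □

The classical formula has $h(\gamma)/\gamma\to\sqrt{2/\pi}$ as $\gamma\to0$, whereas $\mathsf E|\xi|=\sqrt{2/\pi}\,\mathsf E[\sigma]$ is strictly smaller. In fact $\mathsf E|\xi|$ is the minimum of $\mathsf E|\mathbf u\cdot\boldsymbol\xi|$ over all unit vectors, since $S\ge\sum_iu_i^2\sigma_i$. In the limit of small steps the EA thus seeks out the very directions from which it is slowest.

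For logistic and Laplace mutations, the hypothesis of Proposition 6 holds for $0.8\le\gamma\le3.5$. These two distributions therefore exhibit both regimes. Table 1 summarizes the consequences for the distributions of [2].

| distribution | $a$ | $\lim_n n\,(R_n(\gamma^*)-h^*)$ | $R_n(\gamma)/\gamma$ as $n\to\infty$, then $\gamma\to0$ |
|---|---|---|---|
| Normal | 2 | 0.507 | 0.798 |
| Logistic | 16/5 | 0.431 | 0.764 |
| Laplace | 5 | 0.317 | 0.707 |
| Student ($d=5$) | 8 | 0.127 | 0.798 |

**Table 1.** Long-run rates according to Propositions 6, 7 and 9. The last column applies to both the upper and the lower limit in $n$.

It remains to determine how much can be lost at ordinary step sizes. Two general bounds are needed first.

**Lemma 10.** There is an absolute constant $C_0$ such that every normal mixture satisfies
$$\limsup_{n\to\infty}R_n(\gamma)\le\min(\gamma,C_0/\gamma).$$
If $\gamma<2$, then also
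$$\liminf_{n\to\infty}R_n(\gamma)\ge\gamma\,(1-b)^3/\sqrt{a+1}.$$

*Proof:* For $b<1$ the variable $X=(|T|-b)_+$ has $\mathsf E[X^2]\ge(1-b)^2$ and $\mathsf E[X^4]\le a+1$. Hölder's inequality gives $2J=\mathsf E[X]\ge(1-b)^3/\sqrt{a+1}$, which proves the lower bound. The upper bound $\gamma$ follows from $J\le1/2$.

Let $\omega(t)=\sqrt{1+t^2}$ and $F(\mathbf u)=n^{-1}\sum_i\omega(\sqrt n\,u_i)$. The normalization in (1) can only increase $F$. The function $\omega$ is convex, and there is an absolute constant $c_0>0$ such that
$$\omega(t+w)\ge\omega(t)+\omega'(t)w+c_0\min(w^2,1)\quad\text{for }|t|\le2.$$
At least $3n/4$ indices satisfy $|\sqrt n\,u_i|\le2$. With probability $1-o(1)$, the sum of $\min(\gamma^2\xi_i^2/n,1)$ over these indices is at least $\gamma^2/2$. With $v_i=\omega'(\sqrt n\,u_i)/\sqrt n$ it follows that
$$n\,\mathsf E[F(\mathbf u^+)-F(\mathbf u)]\ge\gamma\,\mathsf E[\mathbf v\cdot\boldsymbol\xi\,1_A]+c_0\gamma^2\,\mathsf P(A)/2-o(1).$$
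Since $|v_i|\le n^{-1/2}$, one has $\mathsf E[(\mathbf v\cdot\boldsymbol\xi)^4]\le3+a/n\le16$ for large $n$. The first term on the right is therefore at least $-2\gamma\,\mathsf P(A)^{3/4}$.

Let $P_n=\pi_n(\mathsf P(A))$. Integration and Jensen's inequality give $c_0\gamma P_n/4\le P_n^{3/4}+o(1)$, whence $\limsup_n P_n\le(4/(c_0\gamma))^4$. Finally, $\pi_n(\mathsf E[Y])\le2\gamma\sqrt{P_n}$ by (1). □

For $L>1$ consider the mixture with
$$\sigma=L\ \text{ with probability }q=\frac1{1+L^2},\qquad\sigma=1/L\ \text{ otherwise}. \tag{15}$$
It has unit variance, a smooth symmetric unimodal density, and moments of all orders. Its parameter is $a=3L^2-4+3L^{-2}$.

**Proposition 11.** Let $\xi$ be given by (15), let $\Gamma\subset(0,\infty)$ be compact, and let $\varepsilon>0$. If $L$ is sufficiently large, then for every $\gamma\in\Gamma$ the probability $\pi_n(M<1-\varepsilon)$ tends to zero exponentially fast in $n$, and
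$$\limsup_{n\to\infty}\big|L\,R_n(\gamma)-\gamma\sqrt{2/\pi}\,\big|\le\varepsilon .$$
Moreover,
$$\sup_{\gamma>0}\ \limsup_{n\to\infty}R_n(\gamma)\to0\quad\text{as }L\to\infty.$$

*Proof:* Fix $1/\sqrt2<x_1<x_2<1$. In this proof constants do not depend on $L$, and $o(1)$ refers to $L\to\infty$, uniformly in $n$, $\mathbf u$ and $\gamma\in\Gamma$.

*Step 1: the mean of $W$.* Distinguishing the two values of $\sigma_1$ gives
$$xD_1=\mathsf E[-\xi_11_B]\le qL\varphi(0)+\frac1{bL^2}\le\frac{\varphi(0)+o(1)}L. \tag{16}$$
Write $J=\sum_ju_j^2\,\mathsf E[\sigma_j^2H(S)]$ with $H(s)=\psi(b/s)/s$. It is claimed that for every $\delta>0$ there is $K$ with the following property. If $|u_j|\le w$ on an index set $I$, and $Lw\ge K$, then
$$\sum_{j\in I}u_j^2\,\mathsf E[\sigma_j^2H(S)]\ge\frac{\varphi(0)}{Lw}\Big(\sum_{j\in I}u_j^2-\delta\Big). \tag{17}$$
To see this, weight the pairs $(j,\boldsymbol\sigma)$ by $u_j^2\sigma_j^2$, which defines a probability measure. Under it, $S^2-u_j^2\sigma_j^2$ has mean at most 1, and $\{S<s_0\}$ has probability at most $s_0^2$. Since $|u_j|\sigma_j\le Lw$ on $I$, the event
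$$\{j\in I,\ s_0\le S\le Lw+1\}$$
has probability at least $\sum_Iu_j^2-s_0^2-1/(Lw)$. The function $H$ is positive and continuous, and $sH(s)\to\varphi(0)$ as $s\to\infty$. Its minimum over $[s_0,Lw+1]$ is therefore asymptotic to $\varphi(0)/(Lw)$ as $Lw\to\infty$. Choosing $s_0$ small proves (17). One may assume that $K>b+2$ throughout $\Gamma$.

Take $I=\{1,\dots,n\}$ and $w=x$. For large $L$, (16) and (17) give
$$L\,\mathsf E[W]\ge-\delta\quad\text{if }x\ge K/L. \tag{18}$$
For $x\in[x_1,x_2]$, apply (17) to $I=\{1\}$ with $w=x$, and to the other indices with $w=\sqrt{1-x^2}$. In both cases $Lw\to\infty$, so that
$$L\,\mathsf E[W]\ge\varphi(0)\big(x^2+x\sqrt{1-x^2}-1\big)-o(1)\ge c_1>0. \tag{19}$$

*Step 2: condition (b).* Since $\sigma\le L$ and $W\ge-|\xi_1|$,
$$\mathsf E[W^2e^{(-W)_+/L}]\le4+\mathsf E[N^2e^{|N|}].$$
By (14) and (19), $\mathsf E[e^{-\tau W/L}]\le1-(c_1\tau-C\tau^2)/L^2$ for $\tau\le1$ and $x\in[x_1,x_2]$. Hence (b) holds with $\mu=\tau/L$ for a small fixed $\tau$. Put $\tau_1=\tau(x_2-x_1)/2$.

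*Step 3: condition (a) for $K/L\le x\le x_2$.* The variable $T_0=T-x\xi_1$ is independent of $\xi_1$. The event $\{\xi_1\le-L,\ |T_0|\le2\}$ has probability at least $\frac34q\,\Phi(-1)$. On it $B$ occurs, and $W\le-(1-x_2^2)L/2$ for large $L$. By (14) and (18),
$$\mathsf E[e^{\tau_1W/L}]\ge1+(c_2\tau_1^2-\delta\tau_1)/L^2,$$
where $c_2>0$ depends only on $x_2$. Choose $\delta=c_2\tau_1/2$. This fixes $K$.

*Step 4: condition (a) for $x\le K/L$.* The conditional variance $\sum_{j\ge2}u_j^2\sigma_j^2$ of $T_0$ has mean at least $3/4$ for large $L$. Its variance is at most $x^2\mathsf E[\sigma^4]\le K^2$. The Paley–Zygmund inequality therefore bounds $\mathsf P(T_0<-b-2K)$ away from zero. So the event
$$\{\sigma_1=L,\ \ L\le\xi_1\le2L,\ \ T_0<-b-2K\}$$
has probability at least $c_3/L^2$. On it $B$ occurs and $W\ge L$. On $\{\sigma_1=1/L\}$ use $W\ge-|\xi_1|$ and $e^t\ge1+t$. Altogether,
$$\mathsf E[e^{\tau_0W/L}]\ge1+(c_3e^{\tau_0}-1-\tau_0)/L^2\ge1+1/L^2$$
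for a sufficiently large constant $\tau_0\ge\tau_1$.

Let $\kappa$ equal $\tau_0/L$ on $[0,K/L]$ and $\tau_1/L$ on $[2K/L,1]$, and let it be linear in between. By Jensen's inequality, a bound $\mathsf E[e^{\kappa W}]\ge1+c$ persists when $\kappa$ is increased. Thus (a) holds. For large $L$,
$$\int_0^1\kappa\le\frac{\tau_1}L+\frac{2K\tau_0}{L^2}<\frac{2\tau_1}L=\mu(x_2-x_1),$$
which is (c). By Lemma 8, $\pi_n(M<x_1)\to0$ exponentially fast.

*Step 5: the rate.* The stationary mean of $M(\mathbf u^+)-M$ is zero. Since $W$ is bounded in $L^2$, (13) and truncation give $\limsup_n\pi_n(\mathsf E[W])\le0$. Together with (16) this yields
$$\limsup_{n\to\infty}\pi_n(J)\le\frac{\varphi(0)+o(1)}{x_1L}.$$
Conversely, (17) gives $J\ge(\varphi(0)-o(1))/L$ on $\{M\ge x_1\}$. Choose $x_1$ close to 1, and use (2) and $2\varphi(0)=\sqrt{2/\pi}$.

The final assertion follows because, by Lemma 10, $\limsup_nR_n(\gamma)$ is small outside a large compact set $\Gamma$, uniformly in $L$. □

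Since $a\sim3L^2$, the rate in Proposition 11 is asymptotically $\gamma\sqrt{6/(\pi a)}$. Because $\gamma^*<2$, Lemma 10 shows that no normal mixture with the same $a$ is slower at $\gamma^*$ by more than an absolute constant factor.

## 3 Conclusions

Finite moments alone do not make factorizing mutation distributions equally fast under the step size $\gamma\|\theta\|/n$. The (1+1)–EA chooses its own direction of approach, and it may choose one in which the central limit theorem does not apply. Among normal mixtures, the conclusion of [2] for this algorithm is correct at $\gamma^*$ if $a<11$, and there the normal distribution is the fastest at order $1/n$. It is also correct for power-law tails. It fails for light-tailed non-normal mixtures at small $\gamma$, and it can fail by an arbitrarily large factor at $\gamma^*$.

The order of the limits matters. Estimate (12) does not use the tail assumption of Proposition 7. For any normal mixture, a run from a sufficiently spread-out position therefore stays spread out for any fixed polynomial number of steps, with probability tending to one as $n\to\infty$. In high dimension the trap will thus not show up in short experiments with random initialization. In the settings of Propositions 9 and 11, a run started close enough to an axis is caught from the outset, and the proof of Lemma 8 shows that it typically remains so for exponentially many steps.

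The bound $a<11$ is only shown to be sufficient, and the exact boundary between the two regimes has not been determined. The $(1,\lambda)$–EA, other step size rules, and distributions that are not normal mixtures are not covered by these results.
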